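# A Pythagorean proof of the main properties of the conic squared-kernel discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem describing the generalised convexity, second-order expansion and exact line search of the conic squared-kernel discrepancy. The setting is that of the original result: a separable reproducing kernel Hilbert space of measurable functions, and non-negative measures for which the diagonal of the kernel is integrable, the approximate measures having non-zero potential. Expanding one squared norm in two ways gives the directional derivative, the Hessian, and pseudoconvexity on the cone where the optimal rescaling is positive. On that cone, writing one projection in two ways gives both the optimal step size and the resulting improvement. No quotient is differentiated, no linear system is solved and no eigenvalue is computed.

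## 1. Introduction.

The Nyström method approximates an integral operator $T_\mu$, defined by a symmetric positive-semidefinite (SPSD) kernel and a measure $\mu$, by the operator $T_\nu$ associated with a simpler measure $\nu$. The squared Hilbert-Schmidt distance between these operators, acting on the reproducing kernel Hilbert space (RKHS) of the kernel, is the *squared-kernel discrepancy* (SKD) of Gauthier and Suykens [4]. Its minimum over all rescalings of $\nu$ is the *conic SKD*.

### 1.1. Context.

We take Theorem 4.3 of [1] as the main theorem of that paper, since its sequential procedures rest on it. The theorem describes the convexity properties of the conic SKD, its first two derivatives and its minimisation along a segment. The proof in [1] differentiates a quotient twice, examines the spectrum of the resulting Hessian, and then locates and evaluates the critical point of a ratio of quadratic polynomials.

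Finite-dimensional counterparts were studied by Hutchings and Gauthier [6], and by Zverovich, Hutchings and Gauthier [8], whose treatment is the closest to ours. In particular, [8, Theorem 3.2 and Lemma 3.2] reduce the line search to a minimisation over a plane, and we use that idea. For unit vectors, the step-size and improvement formulae also appear in the work of Campbell and Broderick [3]. Eliminating a linear parameter from a least-squares problem is the principle of variable projection [5].

### 1.2. Contribution and organisation of the paper.

We prove every assertion of [1, Theorem 4.3] under its original hypotheses, without using any result of [1]. The contribution is the proof, in which an exact identity takes the place of the differentiations. The argument also shows that the Taylor remainder is cubic and that the optimal step size is unique.

Section 2 fixes the setting. Section 3 states the identity and the theorem, and compares the proof with earlier ones. For completeness, Section 4 covers the two other theorems of [1], which the main proof does not need. Section 5 concludes, and Appendix A contains the proofs.

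## 2. Theoretical framework and notations.

Let $K$ be a real SPSD kernel on a measurable space $\mathscr X$, with measurable diagonal. Its RKHS $\mathcal H$ is assumed to be separable and to consist of measurable functions. We write $\mathcal T(K)$ for the cone of non-negative measures $\nu$ such that $\int K(s,s)\,\mathrm d\nu(s)<\infty$.

### 2.1. Squared-kernel discrepancy.

The pointwise square $K^2$ is an SPSD kernel (Schur product theorem; see e.g. [7]). Let $\mathcal G$ be its RKHS. *Inner products and norms without a subscript are those of $\mathcal G$.*

Each $g\in\mathcal G$ is the pointwise limit of a sequence of linear combinations of the functions $K^2(s,\cdot)$, and so is measurable. It also satisfies $|g(s)|\leqslant\|g\|K(s,s)$. For $\nu\in\mathcal T(K)$, the functional $g\mapsto\int g\,\mathrm d\nu$ is therefore bounded on $\mathcal G$. Its Riesz representer is the *potential* $g_\nu=\int K^2(\cdot,s)\,\mathrm d\nu(s)$.

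The map $\nu\mapsto g_\nu$ is additive and positively homogeneous, and

$$
(g_\nu|g_\eta)=\iint K^2\,\mathrm d\nu\,\mathrm d\eta\geqslant0,\qquad \nu,\eta\in\mathcal T(K). \tag{2.1}
$$

These are the only properties of potentials used in the main proof. The SKD is $D_{K^2}(\mu,\nu)=\|g_\mu-g_\nu\|^2$.

### 2.2. Cones of measures.

Fix $\mu\in\mathcal T(K)$, and set

$$
\mathcal T_*=\{\nu\in\mathcal T(K)\mid g_\nu\neq0\},\qquad
\mathscr C_\mu=\{\nu\in\mathcal T(K)\mid (g_\mu|g_\nu)>0\}\subset\mathcal T_*.
$$

Both sets exclude $0$ and are stable under positive scaling and addition; for $\mathcal T_*$, note that (2.1) gives $\|g_\nu+g_\eta\|\geqslant\|g_\nu\|$. They are thus convex unpointed cones.

## 3. Invariance and conic squared-kernel discrepancy.

For $\nu\in\mathcal T_*$, let $P_\nu$ be the orthogonal projection of $\mathcal G$ onto the line $\mathbb Rg_\nu$. Then $P_\nu[g_\mu]=c_\nu g_\nu$, where $c_\nu=(g_\mu|g_\nu)/\|g_\nu\|^2\geqslant0$. Half the conic SKD is

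$$
C_\mu(\nu)=\tfrac12\min_{c\geqslant0}D_{K^2}(\mu,c\nu)
=\tfrac12\|g_\mu-c_\nu g_\nu\|^2
=\tfrac12\|g_\mu\|^2-\frac{(g_\mu|g_\nu)^2}{2\|g_\nu\|^2}. \tag{3.1}
$$

Thus $2C_\mu(\nu)$ is the squared distance from $g_\mu$ to $\mathbb Rg_\nu$, and it is unchanged when $\nu$ is rescaled. Two values of $C_\mu$ can be compared exactly.

**Lemma 3.1.** *For all $\nu,\eta\in\mathcal T_*$ and $c\in\mathbb R$,*

$$
C_\mu(\eta)-C_\mu(\nu)
=c\,(c_\nu g_\nu-g_\mu|g_\eta)+\tfrac12\|cg_\eta-c_\nu g_\nu\|^2-\tfrac12(c_\eta-c)^2\|g_\eta\|^2. \tag{3.2}
$$

The choice $c=c_\nu$ will give both derivatives, and the choice $c=c_\eta$ will give pseudoconvexity. We now restate [1, Theorem 4.3] in the present notation, writing $\nu_\rho=\nu+\rho(\eta-\nu)$ for $\rho\in[0,1]$.

**Theorem 3.2.** *In the setting of Section 2, the following assertions hold.*

**(a)** *$C_\mu$ is quasiconvex on $\mathcal T_*$: for $\nu,\eta\in\mathcal T_*$, we have $C_\mu(\nu_\rho)\leqslant\max\{C_\mu(\nu),C_\mu(\eta)\}$.*

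**(b)** *For $\nu,\eta\in\mathcal T_*$, the right derivative of $\rho\mapsto C_\mu(\nu_\rho)$ at $0$ equals*

$$
\Theta(\nu;\eta)=c_\nu(g_\eta-g_\nu\,|\,c_\nu g_\nu-g_\mu)=c_\nu(g_\mu\,|\,P_\nu[g_\eta]-g_\eta). \tag{3.3}
$$

*With $\nu$ fixed and $h=g_\eta-g_\nu$ tending to $0$,*

$$
C_\mu(\eta)=C_\mu(\nu)+\Theta(\nu;\eta)+\tfrac12(h|H_\nu[h])+O(\|h\|^3), \tag{3.4}
$$

*where the symmetric operator $H_\nu$ on $\mathcal G$ is given by*

$$
H_\nu[g]=c_\nu^2\,g-\frac{4}{\|g_\nu\|^2}\big(g\,\big|\,c_\nu g_\nu-\tfrac12g_\mu\big)\big(c_\nu g_\nu-\tfrac12g_\mu\big).
$$

**(c)** *If $g_\mu$ and $g_\nu$ are non-collinear for some $\nu\in\mathcal T_*$, then $C_\mu$ is not convex on $\mathcal T_*$.*

**(d)** *$C_\mu$ is pseudoconvex on $\mathscr C_\mu$: if $\nu,\eta\in\mathscr C_\mu$ and $\Theta(\nu;\eta)\geqslant0$, then $C_\mu(\eta)\geqslant C_\mu(\nu)$.*

**(e)** *If $\nu,\eta\in\mathscr C_\mu$ and $\Theta(\nu;\eta)<0$, then $\rho\mapsto C_\mu(\nu_\rho)$ has a unique minimiser $r$ on $[0,1]$.*

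*(i) When $\Theta(\eta;\nu)\leqslant0$,*

$$
r=\frac{\|g_\nu\|^2(g_\mu|g_\eta-P_\nu[g_\eta])}{\|g_\nu\|^2(g_\mu|g_\eta-P_\nu[g_\eta])+\|g_\eta\|^2(g_\mu|g_\nu-P_\eta[g_\nu])}, \tag{3.5}
$$

$$
C_\mu(\nu_r)=C_\mu(\nu)-\frac{(g_\mu|g_\eta-P_\nu[g_\eta])^2}{2\,(g_\eta|g_\eta-P_\nu[g_\eta])}. \tag{3.6}
$$

*(ii) When $\Theta(\eta;\nu)>0$, we have $r=1$.*

*Remark 3.3.* The table shows which computations the proof removes.

| Assertion | Earlier arguments | Present argument |
|---|---|---|
| Derivative and Hessian | Two successive differentiations [1]; formulae recorded in [8] | (3.2) with $c=c_\nu$ |
| Non-convexity | Negative eigenvalue of the Hessian [1] | Invariance under rescaling |
| Step size (3.5) | Critical point of a quotient [1, 3]; solution of the normal equations [8, Lemma 3.2] | Coefficients read from two expressions of one projection |
| Improvement (3.6) | Substitution of the step size, with the computation omitted [1], [3], [8, Lemma 3.3] | Pythagoras' theorem for the same projection |

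The arguments for (a), (d) and (e)(ii) in [1] are already short, and we claim no substantial gain for these parts. Here (d) is a second case of (3.2). For (a) we use the standard sublevel-set argument for ratios (see [2, Section 3.4]), and (e)(ii) is deduced from pseudoconvexity, as in [1]. The paper [8] also treats searches over whole lines in arbitrary directions, which lie outside Theorem 3.2. ⊲

## 4. Spectral approximation.

For $\nu\in\mathcal T(K)$, the integral operator $T_\nu$ on $\mathcal H$ is characterised by $(f|T_\nu[f'])_{\mathcal H}=\int ff'\,\mathrm d\nu$. It is positive, with finite trace $\int K(s,s)\,\mathrm d\nu(s)$. Hence $\mathcal H$ has an orthonormal basis $\{f_i\}_{i\in\mathbb I}$ of eigenfunctions of $T_\nu$, with eigenvalues $\vartheta_i\geqslant0$.

For $I\subset\mathbb I$, set $K_I(s,s')=\sum_{i\in I}f_i(s)f_i(s')$, so that $K_{\mathbb I}=K$. With $\mathbb I_+=\{i\mid\vartheta_i>0\}$, the Nyström approximation of $K$ is $K_\nu=K_{\mathbb I_+}$. We also set

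$$
\hat\lambda_i^{[1]}=(f_i|T_\mu[f_i])_{\mathcal H},\qquad \hat\lambda_i^{[2]}=\|T_\mu[f_i]\|_{\mathcal H}.
$$

The next statement gathers [1, Theorems 2.5 and 3.3], the first of which goes back to [4]. Its proof is a condensed form of the basis expansion in [1].

**Theorem 4.1.** *For $\mu,\nu\in\mathcal T(K)$,*

$$
(T_\mu|T_\nu)_{\mathrm{HS}(\mathcal H)}=\|K\|^2_{L^2(\mu\otimes\nu)}=(g_\mu|g_\nu)=\int g_\mu\,\mathrm d\nu=\int g_\nu\,\mathrm d\mu, \tag{4.1}
$$

*and*

$$
\begin{aligned}
D_{K^2}(\mu,\nu)={}&\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}+(K_\nu|K-K_\nu)_{L^2(\mu\otimes\mu)}\\
&+\sum_{i\in\mathbb I_+}\Big[(\hat\lambda_i^{[2]})^2-(\hat\lambda_i^{[1]})^2+(\hat\lambda_i^{[1]}-\vartheta_i)^2\Big].
\end{aligned} \tag{4.2}
$$

*All three terms are non-negative, so $\|K-K_\nu\|^2_{L^2(\mu\otimes\mu)}\leqslant D_{K^2}(\mu,\nu)$.*

## 5. Conclusion.

The conic SKD is the squared distance from a fixed point to a moving line. Leaving the rescaling factor free in (3.2) makes its local expansion and its pseudoconvexity two cases of one identity. The step size and the improvement both come from a single projection. The proof of Theorem 3.2 applies to any convex cone in a real Hilbert space whose elements have pairwise non-negative inner products.

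## Appendix A. Proofs and technical results.

In the first two proofs we abbreviate

$$
m=g_\mu,\qquad x=g_\nu,\qquad y=g_\eta,\qquad a=c_\nu,\qquad b=c_\eta,\qquad e=m-ax.
$$

By the definition of $a$ and $b$, we have $e\perp x$ and $m-by\perp y$.

**Proof of Lemma 3.1.** The vector $m-cy$ equals both $(m-by)+(b-c)y$ and $e-(cy-ax)$. Taking squared norms and using the two orthogonality relations gives

$$
2C_\mu(\eta)+(b-c)^2\|y\|^2=2C_\mu(\nu)-2c\,(e|y)+\|cy-ax\|^2,
$$

which is (3.2). ∎

**Proof of Theorem 3.2.**

**(a)** Let $q\geqslant0$ be the smaller of $(m|x)/\|x\|$ and $(m|y)/\|y\|$. For $z=(1-\rho)x+\rho y$, the triangle inequality gives

$$
(m|z)\geqslant q\big((1-\rho)\|x\|+\rho\|y\|\big)\geqslant q\|z\|.
$$

The claim follows from the last expression in (3.1).

**(b)** With $h=y-x$, we have $(e|y)=(e|h)$ and

$$
(b-a)\|y\|^2=(m-ay|y)=(e-ah|x+h)=(m-2ax|h)-a\|h\|^2.
$$

So (3.2) with $c=a$ reads

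$$
C_\mu(\eta)-C_\mu(\nu)=-a(e|h)+\tfrac12a^2\|h\|^2-\frac{\big((m-2ax|h)-a\|h\|^2\big)^2}{2\|x+h\|^2}.
$$

Since $x\neq0$, the fraction equals $(m-2ax|h)^2/(2\|x\|^2)+O(\|h\|^3)$. The right-hand side is therefore $-a(e|h)+\frac12(h|H_\nu[h])+O(\|h\|^3)$.

Replacing $\eta$ by $\nu_\rho$ replaces $h$ by $\rho h$, so $\Theta(\nu;\eta)=-a(e|h)$. This proves (3.4) and the first formula in (3.3). The second formula follows from $(e|h)=(e|y)=(m|y-P_\nu[y])$, as $P_\nu$ is self-adjoint.

**(c)** If $m$ and $x$ are non-collinear, then $\mu\in\mathcal T_*$, $C_\mu(\mu)=0$ and $C_\mu(\mu+\nu)>0$. Convexity and invariance under rescaling would give, for every $\rho\in(0,1)$,

$$
C_\mu(\mu+\nu)=C_\mu\Big((1-\rho)\frac{\mu}{1-\rho}+\rho\,\frac{\nu}{\rho}\Big)\leqslant\rho\,C_\mu(\nu).
$$

This fails for small $\rho$.

**(d)** On $\mathscr C_\mu$ we have $a,b>0$, and (3.2) with $c=b$ reads

$$
C_\mu(\eta)-C_\mu(\nu)=\frac ba\,\Theta(\nu;\eta)+\tfrac12\|by-ax\|^2. \tag{A.1}
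$$

The right-hand side is non-negative whenever $\Theta(\nu;\eta)\geqslant0$.

**(e)(i)** Set $u=y-P_\nu[y]$ and $v=x-P_\eta[x]$. By (3.3), the hypotheses say that $(m|u)>0$ and $(m|v)\geqslant0$. In particular $u\neq0$, so $x$ and $y$ span a plane, of which $\{x,u\}$ and $\{y,v\}$ are both orthogonal bases. The orthogonal projection of $m$ onto this plane is thus

$$
p=ax+\beta u=by+\alpha v,\qquad\text{where}\quad
\beta=\frac{(m|u)}{\|u\|^2}>0,\quad \alpha=\frac{(m|v)}{\|v\|^2}\geqslant0.
$$

In the basis $\{x,y\}$, the first expression shows that the coefficient of $y$ is $\beta$, and the second shows that the coefficient of $x$ is $\alpha$. Hence $p=\alpha x+\beta y$.

Now $2C_\mu(\nu_\rho)$ is the squared distance from $m$ to the line spanned by $(1-\rho)x+\rho y$, and this line lies in the plane. So $2C_\mu(\nu_\rho)\geqslant\|m-p\|^2$, with equality exactly when the line contains $p$, that is, when

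$$
\rho=r=\frac{\beta}{\alpha+\beta}\in(0,1].
$$

Multiplying $\alpha$ and $\beta$ by

$$
\|x\|^2\|u\|^2=\|x\|^2\|y\|^2-(x|y)^2=\|y\|^2\|v\|^2
$$

gives (3.5). Finally, Pythagoras' theorem yields

$$
2C_\mu(\nu_r)=\|m\|^2-\|ax\|^2-\|\beta u\|^2=2C_\mu(\nu)-\frac{(m|u)^2}{\|u\|^2},
$$

which is (3.6) because $\|u\|^2=(y|u)$.

**(e)(ii)** For $\rho<1$, (3.3) gives $\Theta(\eta;\nu_\rho)=(1-\rho)\Theta(\eta;\nu)>0$. Applying (A.1) to the pair $(\eta,\nu_\rho)$ in $\mathscr C_\mu$ gives $C_\mu(\nu_\rho)>C_\mu(\eta)$. ∎

**Proof of Theorem 4.1.** All functions in $\mathcal H$ vanish outside $\{s\mid K(s,s)>0\}$, a set on which $\mu$ and $\nu$ are $\sigma$-finite. By the Cauchy-Schwarz inequality,

$$
\sum_{i,j}|f_i(s)f_i(s')f_j(s)f_j(s')|\leqslant K(s,s)K(s',s').
$$

For $\xi\in\{\mu,\nu\}$ and $I,J\subset\mathbb I$, Fubini's theorem therefore gives

$$
(K_I|K_J)_{L^2(\mu\otimes\xi)}=\sum_{i\in I,\,j\in J}(f_i|T_\mu[f_j])_{\mathcal H}\,(f_i|T_\xi[f_j])_{\mathcal H}. \tag{A.2}
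$$

Taking $\xi=\nu$ and $I=J=\mathbb I$, and using Section 2.1, proves (4.1) for every pair of measures in $\mathcal T(K)$. Writing $M_{ij}=(f_i|T_\mu[f_j])_{\mathcal H}$, we deduce

$$
D_{K^2}(\mu,\nu)=\|T_\mu-T_\nu\|^2_{\mathrm{HS}(\mathcal H)}=\sum_{i,j}(M_{ij}-\vartheta_i\delta_{ij})^2.
$$

Let $\mathbb I_0=\mathbb I\setminus\mathbb I_+$. By (A.2) with $\xi=\mu$, the blocks $\mathbb I_0\times\mathbb I_0$ and $\mathbb I_0\times\mathbb I_+$ of this sum are the first two terms of (4.2). Each remaining row $i\in\mathbb I_+$ is the corresponding bracket, since $M_{ii}=\hat\lambda_i^{[1]}$ and $\sum_jM_{ij}^2=(\hat\lambda_i^{[2]})^2$. Each of the three terms is thus a sum of squares. ∎
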